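# The Cost of Privacy as a Bias–Variance Tradeoff: Sharp Rates without the Factor log(1/δ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the $(\varepsilon,\delta)$-differentially private minimax risk of estimating a bounded real parameter for each of $d$ independent attributes of $n$ individuals. The attribute models are arbitrary dominated families. For every fixed $\varepsilon$, the private risk equals a non-private risk in which variance receives extra weight and bias does not, up to constant factors in risk and sample size and an exponentially small remainder. For identically modeled attributes the weight is $1+d/(n\min\{\varepsilon,\varepsilon^2\})$. The formula does not involve $\delta$, and it holds down to $\delta=e^{-cn\varepsilon}$. In particular, the marginals of a product distribution require order $(\sqrt d+\log(1/\delta))/\varepsilon$ observations, against $\sqrt{d\log(1/\delta)}/\varepsilon$ for the Gaussian mechanism. For high-dimensional bounded data with dependent coordinates, we find the sharp rate in terms of the largest covariance eigenvalue, which shows exactly when $\log(1/\delta)$ is needed. We also obtain sharp rates for linear and quadratic functionals and for low-noise regression. The upper bounds come from one new mechanism, which runs in exponential time.

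## 1. Introduction

Many studies record more attributes than they have participants, and publishing an estimate for every attribute can reveal who took part. The accuracy lost in preventing this has mostly been computed one model at a time. This paper gives a single formula for all models with independent attributes. The method behind it also sharpens the known rates for mean estimation and linear regression.

**Definition 1** (Differential privacy [16]). A randomized algorithm $M$ is $(\varepsilon,\delta)$-differentially private, or $(\varepsilon,\delta)$-DP, if
$$\mathbb P(M(X)\in E)\le e^\varepsilon\,\mathbb P(M(X')\in E)+\delta$$
for all events $E$ and all data sets $X,X'$ of $n$ rows that differ in one row.

Cai, Wang and Zhang [11] measure the cost of privacy by the increase in minimax risk under this constraint. For the mean of a distribution on $[-1,1]^d$, they obtain the squared-error rate
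$$\frac dn\left(1+\frac{d\log(1/\delta)}{n\varepsilon^2}\right).\tag{1.1}$$
This rate raises two questions. First, what does the factor in parentheses act on? For a sample mean, the risk, the variance and the inverse sample size are proportional, so (1.1) cannot distinguish them. Second, is $\log(1/\delta)$ intrinsic? Their lower bound resamples a small database, so the hard sample contains many copies of each record. High-dimensional samples rarely look like this.

### Our contributions and related literature

**A general formula.** Let $\bar\varepsilon=\min\{\varepsilon,\varepsilon^2\}$. For $d$ independent, identically modeled attributes, the private minimax risk per attribute is governed by
$$\inf_g\left\{\mathrm{bias}^2(g)+\Big(1+\frac{d}{n\bar\varepsilon}\Big)\mathrm{Var}(g)\right\},\tag{1.2}$$
where $g$ ranges over *non-private* estimators for *one* attribute. Theorems 3.1 and 3.2 prove this for $e^{-cn\varepsilon}\le\delta\le\bar\varepsilon/d$, and allow a different model for each attribute. No smoothness, convexity or score function is assumed. The constants are universal for $\varepsilon\ge1$ and depend only on $\varepsilon$ otherwise.

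**Sharp rates.** In the following results, the constants are also uniform as $\varepsilon\to0$.

1. For distributions on $[-1,1]^d$ with covariance at most $\lambda I_d$, and $d\gtrsim n\varepsilon$, the factor $\log(1/\delta)$ in (1.1) should be replaced by $\min\{\log(1/\delta),\,1+n\varepsilon\lambda/d\}$.
2. The marginals of a product distribution have sample complexity $(\sqrt d+\log(1/\delta))/\varepsilon$. Arbitrary data require $\sqrt{d\log(1/\delta)}/\varepsilon$ [31].
3. In high dimensions, the error for linear functionals on convex models is the Hellinger modulus at $\sqrt d/(n\varepsilon)$. Quadratic functionals have a rate driven by $d/(n^3\varepsilon^2)$.
4. The regression lower bound of [11] is attained, without logarithmic factors, at sample sizes below $d/\varepsilon$.

When $n\varepsilon\gtrsim d$, it is known that Gaussian means can be estimated without a multiplicative $\log(1/\delta)$ [9, 1, 20]; see also [33]. Those methods, like the general reductions from robustness to privacy [2, 20], need $n\varepsilon\gtrsim d$. To our knowledge, the factor had not been removed when $n\varepsilon\ll d$, where pure privacy permits no useful estimate.

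### Other related literature

Our lower bound combines familiar ingredients. Privacy limits the information released about independent records [26], and information is superadditive over independent coordinates [4, 15]. Feldman, Lyu and Talwar [18] recently used information bounds to recover the fingerprinting rates [10, 21] for means, as well as rates for selection and PCA. The new step is to extract a low-variance non-private estimator in an arbitrary model.

Our algorithm evaluates an estimator only on subsets of the data, as do [12, 24, 30]. The use of large, mutually intersecting stable subsets appears in [19, 22]. The idea of making a boundary layer negligible appears in the restricted exponential mechanism of [7]. We aggregate output *densities*, and need them to overlap only by an exponentially small amount.

Smith [29] showed that privacy is asymptotically free for many estimators in fixed dimension. General equivalences between privacy and other notions of stability hold up to polynomial losses [8]. Under local privacy, the rate for linear functionals is a total variation modulus [28]. Bias–variance tradeoffs have a classical theory [25, 13], and (1.2) converts its lower bounds into privacy lower bounds.

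### Organization of the paper

Section 2 sets up the problem and the two main tools. Section 3 treats independent attributes, and Section 4 treats means and regression without independence. Section 5 discusses limitations, and Section 6 contains all proofs.

### Notation

The symbols $c,C$ denote positive constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. They are universal unless stated otherwise. We write $[n]=\{1,\dots,n\}$, $\ell=\log(1/\delta)$, and $\|\cdot\|$ for the Euclidean norm. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Non-integer sample sizes are rounded down.

## 2. Problem Formulation

### 2.1. The Cost of Privacy

For $j\in[d]$, let $\mathcal P_j$ be a family of distributions dominated by a probability measure $\nu_j$. Let $\theta_j$ map $\mathcal P_j$ into a compact interval $\Theta_j$. Write $\Theta=\prod_j\Theta_j$, and let $D$ be its diameter.

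The data form an $n\times d$ array $X=(x_{ij})$ with independent entries. Row $i$ belongs to individual $i$, and column $X^j$ is an i.i.d. sample from $P_j\in\mathcal P_j$. With $\theta=(\theta_j(P_j))_j$, the private minimax risk is
$$\mathcal R(n,\varepsilon,\delta)=\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \sup_{P_1,\dots,P_d}\mathbb E\|M(X)-\theta\|^2 .$$
Privacy is required on all data sets. The model is used only to assess accuracy.

For a non-private estimator $g_j$ based on $n$ observations of attribute $j$, put
$$b_j=\sup_{P\in\mathcal P_j}|\mathbb E_Pg_j-\theta_j(P)|,\qquad s_j^2=\sup_{P\in\mathcal P_j}\mathrm{Var}_P(g_j).$$
For $I>0$, define
$$\mathcal V(n,I)=\inf_{g_1,\dots,g_d}\bigg\{\sum_j(b_j^2+s_j^2)+\frac1I\Big(\sum_js_j\Big)^2\bigg\}.\tag{2.1}$$
If all attributes have the same model and functional, convexity lets us replace each $g_j$ by their average. In that case
$$\mathcal V(n,I)=d\,v(n,1+d/I),\qquad v(n,\Lambda)=\inf_g\{b^2+\Lambda s^2\}.\tag{2.2}$$

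### 2.2. Construction of Differentially Private Algorithms

Assume $n\ge320(1+1/\varepsilon)$, and set
$$m=\lfloor n/2\rfloor,\quad k=\lceil 3n/4\rceil,\quad N=\frac{n\varepsilon}{320},\quad p=\max\Big\{2,\frac{320}{\varepsilon}\Big\},\quad z=e^{p\varepsilon/2}-1 .$$
The letter $T$ always denotes a subset of $[n]$ of size $m$.

> **Algorithm 1: The half-sample mechanism**
>
> **Input:** a data set; a rule that computes a positive probability density $f_T$ on $\mathbb R^d$ from the rows in $T$; a compact convex set $\Theta$.
>
> 1. Call $S\subseteq[n]$ *tame* if $\int\big(\sum_{T\subseteq S}f_T^p\big)^{1/p}\le e^{3N}$.
> 2. Define
> $$H_S=\Big(\sum_{T\subseteq S}f_T^{-p}\Big)^{-1},\qquad F=\Big(\sum_{S\text{ tame},\ |S|\ge k}z^{|S|-k}H_S\Big)^{1/p}.$$
> 3. With probability $e^{6N}/(e^{6N}+\int F)$, set $w=\perp$. Otherwise draw $w$ from the density proportional to $F$.
>
> **Output:** the projection of $w$ onto $\Theta$, or a fixed point of $\Theta$ if $w=\perp$.

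In applications, $f_T$ is the density of a half-sample estimate plus noise. The function $H_S^{1/p}$ is a soft minimum of these densities, so adding a row to $S$ can only decrease it. The outer sum rewards each added row by a bounded factor. These two properties give privacy without any sensitivity assumption.

**Lemma 2.1.** *For every rule $T\mapsto f_T$, Algorithm 1 is $(\varepsilon,e^{-N})$-DP.*

Accuracy requires the densities to be close only on an exponential scale.

**Lemma 2.2.** *Let the data have any distribution, and let $q$ be a fixed positive density. Suppose that, for every $T$ and both signs,*
$$\mathbb E\int q\,(f_T/q)^{\pm p}\le e^{pN}.\tag{2.3}$$
*Then, with probability at least $1-2e^{-N}$, the data satisfy the following: every set is tame, $\mathbb P(w=\perp\mid X)\le e^{-N}$, and $\mathbb P(w\in E\mid X)\le e^{6N}(\int_Eq)^{1/2}$ for all measurable $E\subseteq\mathbb R^d$.*

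We also use amplification by subsampling.

**Fact 2.1** ([3]). Running a $(1,\delta)$-DP algorithm on $n'$ rows drawn at random without replacement from $n$ rows is $(\log(1+(e-1)n'/n),\delta)$-DP. For $\varepsilon\le1$ and $n'=\lfloor n\varepsilon/2\rfloor$, it is therefore $(\varepsilon,\delta)$-DP.

Our upper bounds assume, for suitable constants $C$ and $c$, that
$$n\min\{1,\varepsilon\}\ge C\qquad\text{and}\qquad\delta\ge e^{-cn\varepsilon}.\tag{U}$$

### 2.3. Lower Bounds under the Privacy Constraint

Let $M$ take finitely many values. We measure its dependence on the realized sample in column $j$ by
$$\pi_j(y)=\mathbb P(M(X)=y\mid X^j),\qquad\Delta_j=\sum_y\mathrm{Var}\sqrt{\pi_j(y)}.$$
Privacy gives all columns one shared budget.

**Lemma 2.3.** *Suppose $M$ satisfies Definition 1 with parameters $(\varepsilon_i,\delta_i)$ for changes in row $i$. If $X$ has independent entries, then*
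$$\sum_j\Delta_j\le\sum_i(6\bar\varepsilon_i+4d\delta_i).$$

A small budget, in turn, yields non-private estimators of small variance.

**Lemma 2.4.** *Let $M$ take finitely many values in $\Theta$, and let $R,I>0$. If $\mathbb E\|M-\theta\|^2\le R$ and $\sum_j\Delta_j\le I$ for all $P_1,\dots,P_d$, then $\mathcal V(5n,I)\le644R$.*

## 3. The Cost of Privacy with Independent Attributes

### 3.1. Lower bound for arbitrary models

**Theorem 3.1.** *For all $n,d\ge1$, $\varepsilon>0$ and $0\le\delta\le\bar\varepsilon/d$,*
$$\mathcal R(n,\varepsilon,\delta)\gtrsim\mathcal V(5n,\,n\bar\varepsilon).$$

The proof is in Section 6.4. To apply the theorem, one needs only a classical bias–variance inequality for a single attribute.

### 3.2. Private estimation in arbitrary models

Let $g_j$ be an estimator based on $m$ observations, and let $g_{j,T}$ be its value on the rows $T$ of column $j$. The density $\phi(u)=(2/\pi)(1+u^2)^{-2}$ has mean zero and variance one. Given scales $\tau_j>0$, run Algorithm 1 with
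$$f_T(w)=\prod_{j=1}^d\frac1{\tau_j}\,\phi\Big(\frac{w_j-g_{j,T}}{\tau_j}\Big).\tag{3.1}$$
The algorithm can distort the joint noise distribution by an exponential factor. The next lemma rests on the fact that, on average over the data, it inflates each marginal density by only a constant factor.

**Lemma 3.1.** *Suppose there are numbers $\vartheta_j\in\mathbb R$ and $\kappa_j\in(0,1]$, with $\sum_j\kappa_j\le N$, such that $A_j=4p\log(1+|g_j-\vartheta_j|/\tau_j)$ satisfies*
$$\mathbb E\exp\big(\min\{A_j,A_j^2\}\big)\le e^{p\kappa_j}\quad\text{for all }j.\tag{3.2}$$
*Then the output $M$ satisfies*
$$\mathbb E\|M-\theta\|^2\le\sum_j\{2(\vartheta_j-\theta_j)^2+20\tau_j^2\}+3D^2e^{-N}.$$

**Theorem 3.2.** *Assume (U).*

*(a) If $\varepsilon\ge1$, then $\mathcal R(n,\varepsilon,\delta)\lesssim\mathcal V(cn,\,n\varepsilon)+D^2e^{-cn\varepsilon}$.*

*(b) If $\varepsilon\le1$, then $\mathcal R(n,\varepsilon,\delta)\lesssim\mathcal V(cn\varepsilon,\,n\varepsilon)+D^2e^{-cn\varepsilon}$.*

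*(c) Let $\varepsilon\le1$. Suppose $g_j$ uses $m$ observations, has maximal bias $b_j$, and satisfies $\mathbb E_P\exp(|g_j-\mathbb E_Pg_j|/\sigma_j)\le2$ for all $P\in\mathcal P_j$. Then*
$$\mathcal R(n,\varepsilon,\delta)\lesssim\sum_j\Big(b_j^2+\frac{\sigma_j^2}{\varepsilon^2}\Big)+\frac{(\sum_j\sigma_j)^2}{n\varepsilon^2}+D^2e^{-cn\varepsilon}.$$

The lemma and theorem are proved in Sections 6.5 and 6.6. Theorem 3.1 and parts (a) and (b) together establish the formula (1.2).

Since $(\sum_js_j)^2\le d\sum_js_j^2$, privacy with fixed $\varepsilon$ costs only constant factors and the remainder in *every* such model when $d\lesssim n$. For larger $d$, the cost depends on how cheaply variance can be exchanged for bias. For identically modeled attributes with $d\ge n$, part (c) achieves the weight in (1.2) uniformly as $\varepsilon\to0$, for any estimator with $\sigma_j\asymp s_j$.

### 3.3. Linear and quadratic functionals

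Here all attributes have the same model $\mathcal P$ and functional $\theta$, and $\Theta_j$ is the smallest closed interval containing the range of $\theta$. Define
$$\omega(t)=\sup\{|\theta(P)-\theta(Q)|:P,Q\in\mathcal P,\ h(P,Q)\le t\}.$$

**Corollary 3.1.** *Let $\mathcal P$ be convex and $\theta$ affine. If (U) holds, $\varepsilon\le1$, $\delta\le\varepsilon^2/d$ and $d\ge n\varepsilon$, then*
$$d^{-1}\mathcal R(n,\varepsilon,\delta)\asymp\omega^2\Big(\frac{\sqrt d}{n\varepsilon}\Big).$$

The non-private rate is $\omega^2(n^{-1/2})$ [14]. For these problems, privacy therefore acts as a reduction of the sample size to $n^2\varepsilon^2/d$. This interpretation fails for nonlinear functionals.

**Corollary 3.2.** *Let each attribute be a sequence of independent $N(\mu_l,1)$ variables with $\sum_{l\ge1}l^{2\alpha}\mu_l^2\le1$, and let $\theta=\sum_l\mu_l^2$. If (U) holds, $\varepsilon\le1$, $\delta\le\varepsilon^2/d$ and $n\le d\le n^2\varepsilon^2$, then, with constants depending on $\alpha>0$,*
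$$d^{-1}\mathcal R(n,\varepsilon,\delta)\asymp\Big(\frac{d}{n^3\varepsilon^2}\Big)^{4\alpha/(4\alpha+1)}+\frac{d}{n^2\varepsilon^2}.$$

Both corollaries are proved in Section 6.7. The combination $n^3\varepsilon^2$ also occurs in private testing of a single Gaussian mean [27]. Here it arises by multiplying a variance of order $n^{-2}$ by the weight in (1.2).

## 4. The Cost of Privacy in Mean Estimation and Linear Regression

We now drop independence among coordinates and assume $\varepsilon\le1$. For $1\le\lambda\le d$, let $\mathcal Q_\lambda$ be the class of distributions on $[-1,1]^d$ with covariance at most $\lambda I_d$. Let $\mathcal R_\lambda$ be the private minimax squared error for the mean over $\mathcal Q_\lambda$. The class $\mathcal Q_1$ contains all product distributions on the cube, and $\mathcal Q_d$ contains all distributions on it. Put
$$r_\lambda=\min\left\{d,\ \frac{d^2}{n^2\varepsilon^2}\min\Big\{\log(1/\delta),\ 1+\frac{n\varepsilon\lambda}{d}\Big\}\right\}.$$

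### 4.1. Lower bounds for mean estimation

**Theorem 4.1.** *Let $0<\delta\le(\varepsilon/d)^2$.*

*(a) If $d\ge Cn\varepsilon$, then $\mathcal R_\lambda\gtrsim r_\lambda$. For $\lambda=1$, the bound already holds over product distributions.*

*(b) If $n\varepsilon<\min\{d/8,\ell/2\}-\log4$, the private minimax risk over product distributions is at least $d/8$.*

The proof, in Section 6.8, combines the resampling reduction of [11] with Lemmas 2.3 and 2.4.

### 4.2. Private mean estimation

With spherically symmetric noise, Algorithm 1 needs no product structure.

**Lemma 4.1.** *Assume (U) and $d\ge n\varepsilon$. Let $\hat\theta_T\in\mathbb R^d$ be computed from the rows in $T$, let $r>0$, and let $\Theta$ be compact and convex with diameter $D$. There is an $(\varepsilon,\delta)$-DP algorithm $M$ such that*
$$\mathbb E\|M-\vartheta\|^2\lesssim\frac{d\,r^2}{n\varepsilon^2}+D^2e^{-cn\varepsilon}$$
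*for every $\vartheta\in\Theta$ and every distribution of the data satisfying either of the following:*

*(a) $\max_T\|\hat\theta_T-\vartheta\|\le r$ almost surely;*

*(b) $\mathbb E\exp\langle u,\hat\theta_T-\vartheta\rangle\le\exp(r^2\|u\|^2/(2d))$ for all $T$ and $u\in\mathbb R^d$.*

**Theorem 4.2.** *If (U) holds, $\delta\le1/2$ and $d\ge n\varepsilon$, then $\mathcal R_\lambda\lesssim r_\lambda$.*

The proofs are in Sections 6.9 and 6.10. Thus the logarithm in (1.1) is absent when $\lambda\lesssim d/(n\varepsilon)$, and it is fully present when $\lambda\gtrsim d\ell/(n\varepsilon)$.

For product distributions, let $d$ be large and $e^{-cd}\le\delta\le(\varepsilon/d)^2$. The two theorems show that the sample size needed for a small constant error per coordinate is
$$n\asymp\frac{\sqrt d+\log(1/\delta)}{\varepsilon}.$$
At $\delta=e^{-\sqrt d}$, this is $d^{1/2}/\varepsilon$, while the Gaussian mechanism needs $d^{3/4}/\varepsilon$.

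### 4.3. Private linear regression

Suppose we observe $n$ i.i.d. pairs $(x,y)$ with $y=x^\top\beta+\xi$. Here $\|\beta\|\le1$, and $\xi\sim N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$ known. Assume that, for some $\rho>0$,
$$\mathbb P(|x^\top u|\ge\rho)\ge\rho\quad\text{for all unit vectors }u.\tag{4.1}$$
By the Paley–Zygmund inequality, this covers well-conditioned sub-Gaussian designs.

**Theorem 4.3.** *Assume (4.1), $0<\delta\le1/2$ and $C(d+\ell/\varepsilon)\le n\le d/\varepsilon$. There is an $(\varepsilon,\delta)$-DP estimator with*
$$\mathbb E\|M-\beta\|^2\lesssim\frac{\sigma^2d^2}{n^2\varepsilon^2}+e^{-cn\varepsilon},$$
*where all constants depend only on $\rho$.*

The proof is in Section 6.11. For a Rademacher design, Theorem 4.1 of [11] gives the lower bound $c\min\{1,\sigma^2d^2/(n\varepsilon)^2\}$ when $\delta$ is small and $n\delta\sqrt\ell\le c\sigma\sqrt d$. Theorem 4.3, or the zero estimator, matches it up to the exponential remainder. The upper bound in [11] is at least of constant order throughout this range of $n$.

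## 5. Discussion

With independent attributes, the factor in (1.1) acts on variance, and its logarithm can be removed. For bounded means in high dimensions, the logarithm returns only under strong correlation.

The results have three limitations. First, Algorithm 1 sums over exponentially many subsets and has large constants. We do not know a polynomial-time algorithm with sample complexity $(\sqrt d+\ell)/\varepsilon$ for product marginals.

Second, (1.2) cannot hold uniformly over all models as $\varepsilon\to0$. Take $d=1$ and $n\ge\varepsilon^{-2}$. Let each observation reveal an unknown bit with probability $1/(10n\varepsilon)$ and be blank otherwise. Then (1.2) is exponentially small in $1/\varepsilon$, whereas group privacy forces constant risk. A formula covering all models in this limit remains open.

Third, Theorem 3.1 assumes $\delta\le\bar\varepsilon/d$. When $d$ is much larger than $n$, this is stronger than the usual requirement $\delta\ll1/n$.

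## 6. Proofs

In analyzing Algorithm 1, we repeatedly use $N\ge1+\varepsilon$ and $2^n\le e^{pN}$.

### 6.1. Proof of Lemma 2.1

Put $B=(\sum_{S\text{ tame},\,|S|=k}H_S)^{1/p}$. We first show that $\int B\le e^{4N}$ on every data set. If the sum is nonempty, fix a tame set $S_0$ of size $k$. Every $S$ of size $k$ shares at least $2k-n\ge m$ rows with $S_0$, so $H_S\le f_T^p$ for some $T\subseteq S_0$. Hence $B^p\le2^n\sum_{T\subseteq S_0}f_T^p$, and tameness of $S_0$ gives the claim.

Let $X,X'$ differ in row $i$, and let $F,F'$ be the corresponding functions. The terms with $i\notin S$ are the same in $F^p$ and $F'^p$. Call their sum $G$.

If $S\ni i$ is tame and $|S|>k$, then $S\setminus\{i\}$ is tame and $H_S\le H_{S\setminus\{i\}}$. These sets therefore contribute at most $zG$ to $F^p$. The remaining sets have size $k$. It follows that $F^p\le(1+z)F'^p+B^p$, and so
$$F\le e^{\varepsilon/2}F'+B .$$

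Let $\mu$ be the measure with density $F$ on $\mathbb R^d$ and mass $e^{6N}$ at $\perp$, and define $\mu'$ similarly. Then $\mu(E)\le e^{\varepsilon/2}\mu'(E)+e^{4N}$ for every event $E$, and the same holds with $\mu,\mu'$ exchanged. Both total masses are at least $e^{6N}$, so $|\mu'|\le(e^{\varepsilon/2}+e^{-2N})|\mu|$. Therefore
$$\frac{\mu(E)}{|\mu|}\le e^{\varepsilon}\frac{\mu'(E)}{|\mu'|}+(1+e^{\varepsilon/2})e^{-2N}\le e^{\varepsilon}\frac{\mu'(E)}{|\mu'|}+e^{-N}.$$
This proves privacy of $w$, and the output is a function of $w$. ∎

### 6.2. Proof of Lemma 2.2

Let $U_\pm=\sum_T\int q(f_T/q)^{\pm p}$. By (2.3), $\mathbb EU_\pm\le e^{2pN}$. Markov's inequality gives $U_+,U_-\le e^{3pN}$ with probability at least $1-2e^{-N}$. On this event, Jensen's inequality under $q$ yields
$$\int\Big(\sum_Tf_T^p\Big)^{1/p}\le U_+^{1/p}\le e^{3N},\qquad\int H_{[n]}^{1/p}\ge U_-^{-1/p}\ge e^{-3N}.$$
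The first bound shows that every set is tame.

Since $z\ge e^{p\varepsilon/4}$ and $n-k\ge n/8$, the term $S=[n]$ gives $\int F\ge e^{n\varepsilon/32-3N}=e^{7N}$. Thus $\mathbb P(w=\perp\mid X)\le e^{-N}$.

Finally, $H_{[n]}\le H_S\le\sum_Tf_T^p$ whenever $|S|\ge k$. Hence $F/\int F\le e^{3N}(\sum_Tf_T^p)^{1/p}$. By Hölder's inequality, the integral of this function over $E$ is at most $e^{3N}U_+^{1/p}(\int_Eq)^{1-1/p}$. The last claim follows because $p\ge2$. ∎

### 6.3. Proof of Lemma 2.3

First let $n=1$, and drop the row index. Write $Q(y)=\mathbb P(M(x)=y\mid x)$ and $\bar Q(y)=\mathbb EQ(y)$. Let $u(y)$ be $Q(y)$ clipped to $[e^{-\varepsilon}\bar Q(y),e^\varepsilon\bar Q(y)]$. Averaging the privacy inequality over one of its two inputs shows that each side of the clipping changes total mass by at most $\delta$. Also $u\le Q+\bar Q$. Thus
$$\sum_y|u(y)-Q(y)|\le2\delta,\qquad\sum_yu(y)\le2 .$$

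Write $\mathrm{Ent}(u)=\mathbb E[u\log u]-\mathbb Eu\log\mathbb Eu$. For every $a>0$, we have $\mathrm{Ent}(u)\le\mathbb E[u\log(u/a)-u+a]$. If $|\log t|\le\varepsilon$, then
$$t\log t-t+1\le(t-1)\log t\le\varepsilon\tanh(\varepsilon/2)(t+1)\le\bar\varepsilon(t+1).$$
Take $a=\bar Q(y)$, noting that $u(y)=0$ when $\bar Q(y)=0$. This gives $\sum_y\mathrm{Ent}(u(y))\le3\bar\varepsilon$.

Let $u_j(y)=\mathbb E[u(y)\mid x_j]$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so $\sum_j\mathrm{Ent}(u_j(y))\le\mathrm{Ent}(u(y))$. Squared Hellinger distance is at most relative entropy, so $\mathbb E(\sqrt{u_j(y)}-\sqrt{\mathbb Eu(y)})^2\le\mathrm{Ent}(u_j(y))$. Consequently,
$$\mathrm{Var}\sqrt{\pi_j(y)}\le2\,\mathbb E|\pi_j(y)-u_j(y)|+2\,\mathrm{Ent}(u_j(y)).$$
Summing over $y$ and $j$ gives $4d\delta+6\bar\varepsilon$.

For general $n$, let $\pi_{ij}(y)$ be the conditional probability of $M=y$ given $x_{ij}$ and all rows other than $i$. Then $\pi_j$ is the average of $\pi_{ij}$ over the entries outside row $i$ and column $j$. The map $f\mapsto\mathrm{Var}\sqrt f$ is convex, because $(\sqrt a-\sqrt b)^2$ is jointly convex. The Efron–Stein inequality [6] and this convexity give
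$$\Delta_j\le\sum_i\sum_y\mathbb E\,\mathrm{Var}_{x_{ij}}\sqrt{\pi_j(y)}\le\sum_i\mathbb E\sum_y\mathrm{Var}_{x_{ij}}\sqrt{\pi_{ij}(y)},$$
where $\mathrm{Var}_{x_{ij}}$ is the variance over $x_{ij}$ alone. Sum over $j$, and apply the one-row bound conditionally on the rows other than $i$. ∎

### 6.4. Proofs of Lemma 2.4 and Theorem 3.1

Let $R_j=\mathbb E(M_j-\theta_j)^2$ and $G_j=\mathbb E[M_j\mid X^j]$. As a function of $X^j$, $G_j$ depends on $(P_l)_{l\ne j}$ but not on $P_j$. Let primes denote evaluation at an independent copy of $X^j$. Then
$$G_j-G_j'=\sum_y(y_j-\theta_j)\Big(\sqrt{\pi_j(y)}+\sqrt{\pi_j'(y)}\Big)\Big(\sqrt{\pi_j(y)}-\sqrt{\pi_j'(y)}\Big).$$
Cauchy–Schwarz gives $\mathbb E|G_j-\mathbb EG_j|\le\mathbb E|G_j-G_j'|\le\sqrt{8R_j\Delta_j}$. Define
$$\Phi_j(g,P)=\mathbb E_P(g-\theta_j(P))^2+\sqrt{R/I}\ \mathbb E_P|g-\mathbb E_Pg| .$$
By Jensen's inequality and Cauchy–Schwarz, $\sum_j\Phi_j(G_j,P_j)\le R+\sqrt8R\le4R$.

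Fix finitely supported priors $\Pi_j$ on $\mathcal P_j$, and average $G_j$ over independent $P_l\sim\Pi_l$, $l\ne j$. The result depends on $X^j$ alone. Since $\Phi_j$ is convex in $g$, and the priors are arbitrary,
$$\sum_j\sup_{\Pi_j}\inf_g\int\Phi_j(g,P)\,d\Pi_j(P)\le4R,$$
where $g$ ranges over $\Theta_j$-valued functions.

These functions form a weakly compact convex subset of $L^2(\nu_j^n)$. On this set, $\Phi_j(\cdot,P)$ is convex and norm continuous, hence weakly lower semicontinuous. Fan's minimax theorem [17] permits exchanging minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set and affine in its other argument. We obtain estimators $g_j$ with $\sum_j\sup_P\Phi_j(g_j,P)\le4R$.

Put $e_j^2=\sup_P\mathbb E_P(g_j-\theta_j)^2$ and $a_j=\sup_P\mathbb E_P|g_j-\mathbb E_Pg_j|\le e_j$. Then
$$\sum_je_j^2\le4R,\qquad\sum_ja_j\le4\sqrt{RI}.$$
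Let $\tilde g_j$ be the median of five independent copies of $g_j$. If the median is far from $\mathbb Eg_j$, then at least three copies are. Markov's inequality therefore gives $\mathbb P(|\tilde g_j-\mathbb Eg_j|>ta_j)\le10t^{-3}$. Integrating the tail gives $\mathbb E(\tilde g_j-\mathbb Eg_j)^2\le21a_j^2$.

Thus $\tilde g_j$ has standard deviation at most $5a_j$ and bias at most $6e_j$. Substitution in (2.1) gives $\mathcal V(5n,I)\le244R+400R$, which proves Lemma 2.4.

For Theorem 3.1, take any $R>\mathcal R(n,\varepsilon,\delta)$. By projecting onto $\Theta$ and rounding to a fine grid, we obtain a private estimator with finitely many values and risk at most $R$. Lemma 2.3 gives $\sum_j\Delta_j\le10n\bar\varepsilon$. Apply Lemma 2.4 and the inequality $\mathcal V(5n,I)\le10\,\mathcal V(5n,10I)$. ∎

### 6.5. Proof of Lemma 3.1

Let $q_j(t)=\tau_j^{-1}\phi((t-\vartheta_j)/\tau_j)$ and $q=\prod_jq_j$. Write $f_{j,T}$ for the $j$th factor of (3.1), and $A_{j,T}$ for $A_j$ evaluated on $T$. The inequality $\sqrt{1+(u-a)^2}\le(1+|a|)\sqrt{1+u^2}$ implies
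$$|\log(f_{j,T}/q_j)|\le A_{j,T}/p\quad\text{everywhere}.\tag{6.1}$$

*Step 1: verification of (2.3).* Fix the data, and write $L=\log(f_{j,T}/q_j)$ and $a=A_{j,T}/p$. Hoeffding's lemma gives
$$\log\int q_je^{tL}\le t\int q_jL+t^2a^2/2\quad\text{for all real }t.$$
The case $t=1$ and Jensen's inequality show that $-a^2/2\le\int q_jL\le0$. Taking $t=\pm p$, and also using (6.1) directly, we obtain
$$\int q_j(f_{j,T}/q_j)^{\pm p}\le\exp\big(\min\{A_{j,T},A_{j,T}^2\}\big).$$
Independence of the columns and (3.2) now give (2.3).

Let $\bar F$ be defined like $F$ but without the tameness restriction, and let $\bar w$ have density proportional to $\bar F$. By Lemma 2.2, we can couple $w$ and $\bar w$ so that they agree with probability at least $1-3e^{-N}$. It remains to show that $\mathbb E(\bar w_j-\vartheta_j)^2\le10\tau_j^2$.

*Step 2: removal of one column.* Fix $j$. Let $f_T^-$, $H_S^-$ and $\bar F^-$ be defined with the $j$th factor of (3.1) omitted. Put
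$$\alpha_{T|S}=H_S^-(f_T^-)^{-p},\qquad\beta_S=\frac{z^{|S|-k}H_S^-}{(\bar F^-)^p},\qquad\gamma_T=\sum_{S\supseteq T}\beta_S\alpha_{T|S},$$
where $|S|\ge k$ and $T\subseteq S$. These are probability weights. They depend on $w_{-j}$ and on the other columns, but not on $X^j$. With $r_T=f_{j,T}/q_j$, we have the identity
$$\Big(\frac{\bar F}{\bar F^-q_j}\Big)^p=\sum_S\beta_S\Big(\sum_{T\subseteq S}\alpha_{T|S}\,r_T^{-p}\Big)^{-1}.$$
By convexity of $t\mapsto1/t$, the right side lies between $(\sum_T\gamma_Tr_T^{-p})^{-1}$ and $\sum_T\gamma_Tr_T^p$. Setting $Y=\sum_T\gamma_Te^{A_{j,T}}$ and using (6.1), we get
$$Y^{-1/p}\,\bar F^-q_j\le\bar F\le Y^{1/p}\,\bar F^-q_j .$$

Let $\bar Y$ be the average of $Y$ over $w_{-j}$ under the density proportional to $\bar F^-$. Integrate out $w_{-j}$ and apply Jensen's inequality on both sides. After normalization, the conditional density of $\bar w_j$ given $X$ is at most $\bar Y^{2/p}q_j$.

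Now $\bar Y$ is a weighted average of the variables $e^{A_{j,T}}$, with weights independent of $X^j$. Since $A\le\min\{A,A^2\}+1/4$, condition (3.2) gives
$$\mathbb E\bar Y=\mathbb Ee^{A_j}\le e^{p+1/4}.$$
As $p\ge2$, it follows that $\mathbb E\bar Y^{2/p}\le e^{9/4}<10$. The unconditional density of $\bar w_j$ is therefore at most $10q_j$, which gives the required bound. ∎

### 6.6. Proof of Theorem 3.2

Privacy follows from Lemma 2.1. To verify (3.2), we use $\exp(\min\{A,A^2\})\le1+A^2e^A$.

(a) Here $p\le320$. Start with any estimators $g_j^0$ based on $\lfloor m/1283\rfloor$ observations, with bias bounds $b_j$ and standard deviation bounds $s_j>0$. Let $g_j$ be the median of $1283$ copies computed on disjoint observations. Put $\vartheta_j=\mathbb Eg_j^0$ and $W=|g_j-\vartheta_j|/s_j$.

If $W>t$, then at least $642$ copies deviate by more than $ts_j$. Chebyshev's inequality gives $\mathbb P(W>t)\le2^{1283}t^{-1284}$, and so $\mathbb E[W^2(1+W)^{1280}]\le C$.

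For $\tau_j\ge s_j$, we have $A_j\le1280Ws_j/\tau_j$ and $e^{A_j}\le(1+W)^{1280}$. The left side of (3.2) is thus at most $1+C_1s_j^2/\tau_j^2$, for a universal $C_1\ge1$. Choose
$$\kappa_j=\min\Big\{1,\frac{Ns_j}{\sum_ls_l}\Big\},\qquad\tau_j^2=\frac{C_1s_j^2}{\kappa_j}.$$
Then (3.2) holds, and $\sum_j\tau_j^2\le C_1\{\sum_js_j^2+(\sum_js_j)^2/N\}$. Apply Lemma 3.1, and take the infimum over the estimators and their bounds.

(b) Apply part (a) with privacy parameter $1$ to a random subsample of size $\lfloor n\varepsilon/2\rfloor$, and use Fact 2.1.

(c) Here $p=320/\varepsilon$. Put $\vartheta_j=\mathbb Eg_j$ and $W=|g_j-\vartheta_j|/\sigma_j$. If $\tau_j\ge8p\sigma_j$, then $A_j\le4pW\sigma_j/\tau_j\le W/2$. Since $\mathbb Ee^W\le2$, the left side of (3.2) is at most $1+Cp^2\sigma_j^2/\tau_j^2$. For a large $C_2$, choose
$$\kappa_j=\min\Big\{1,\frac{N\sigma_j}{\sum_l\sigma_l}\Big\},\qquad\tau_j^2=C_2\sigma_j^2\Big(p^2+\frac p{\kappa_j}\Big),$$
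and apply Lemma 3.1. ∎

### 6.7. Proofs of Corollaries 3.1 and 3.2

*Linear functionals.* Convexity of $h^2$ along line segments gives $\omega(at)\le a^2\omega(t)$ for $a\ge1$. We show that
$$v(n,\Lambda)\asymp\omega^2\big(\sqrt{\Lambda/n}\big)\quad\text{for all }n,\Lambda\ge1.\tag{6.2}$$

The path $(1-t)P+tQ$ has Fisher information at most $2h^2(P,Q)/\min\{t,1-t\}$. Integrating the Cramér–Rao inequality along it gives, for any estimator,
$$|\theta(P)-\theta(Q)|\le2b+4\sqrt n\,s\,h(P,Q).$$
Hence $\omega^2(\sqrt{\Lambda/n})\le20(b^2+\Lambda s^2)$, which is the lower bound in (6.2).

For the upper bound, we recall the classical testing construction [5, 14]. Two dominated convex families at Hellinger distance at least $h$ admit a test, based on $n_0$ observations, whose error probabilities are at most $e^{-n_0h^2/2}$ [23, Chapter 16].

Partition the range of $\theta$ into consecutive cells of length $\omega(\sqrt{2/n_0})$. If this length is zero, then $\theta$ is constant and there is nothing to prove. By the growth bound on $\omega$, two cells whose indices differ by $a\ge3$ define convex families with $h^2\ge2(a-2)/n_0$. They can therefore be tested with errors at most $e^{-(a-2)}$.

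Score each cell by the largest index distance to a cell that beats it, or by zero if none does. Select a cell of minimum score. Its index distance from the true cell is at most the larger of $2$ and the true cell's score, and that score has an exponential tail. The midpoint of the selected cell thus has mean squared error $O(\omega^2(n_0^{-1/2}))$. Averaging over any randomization in the tests does not increase this error.

If $\Lambda\le n$, average $\lceil\Lambda\rceil$ independent copies of this estimator with $n_0=\lfloor n/\lceil\Lambda\rceil\rfloor$. Otherwise use a constant estimator, whose bias is at most $\omega(\sqrt2)\le2\omega(1)$. This proves (6.2).

Corollary 3.1 now follows from (2.2) and Theorems 3.1 and 3.2(b). The remainder is absorbed because $D/\sqrt d=\omega(\sqrt2)\le2n\varepsilon\,\omega(\sqrt d/(n\varepsilon))$.

*The quadratic functional.* Put $\Lambda=d/(n\varepsilon^2)\in[1,n]$ and $K=\lceil(n^2/\Lambda)^{1/(4\alpha+1)}\rceil$. Based on $m$ observations, the estimator $g=\sum_{l\le K}(\bar x_l^2-1/m)$ has bias at most $K^{-2\alpha}$. For independent standard normal $Z_l$,
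$$g-\mathbb Eg=\frac2{\sqrt m}\sum_{l\le K}\mu_lZ_l+\frac1m\sum_{l\le K}(Z_l^2-1).$$
Theorem 3.2(c) therefore applies with $\sigma_j^2\lesssim1/n+K/n^2$. The risk per attribute is at most of order $K^{-4\alpha}+\Lambda K/n^2+\Lambda/n$, where the last term absorbs the remainder. This is the claimed upper bound.

For the lower bound, consider any estimator based on $n_1=5n$ observations. Cramér–Rao along $\mu=(t,0,\dots)$, $0\le t\le1$, gives $1\le2b+\sqrt{n_1}\,s$. Hence $b^2+\Lambda s^2\gtrsim\Lambda/n$.

Next restrict to $\mu\in\mathbb R^K$ with $\|\mu\|^2\le K^{-2\alpha}$. Conditioning on the sample mean in $\mathbb R^K$ and averaging over rotations increases neither $b$ nor $s$. We may thus take $g$ to be a function of $Y=n_1\|\bar x\|^2$.

With $t=n_1\|\mu\|^2$, we can write $Y\mid J\sim\chi^2_{K+2J}$, where $J\sim\mathrm{Poisson}(t/2)$. The density ratio of $\chi^2_{a+2}$ to $\chi^2_a$ is $y/a$, so
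$$\frac{d}{dt}\mathbb Eg(Y)=\frac12\,\mathbb E\Big[g(Y)\Big(\frac{Y}{K+2J}-1\Big)\Big].$$
The factor in parentheses has mean zero and variance at most $2/K$. The derivative is therefore at most $s/\sqrt{2K}$ in absolute value. Integration gives
$$K^{-2\alpha}\le2b+\frac{n_1K^{-2\alpha}s}{\sqrt{2K}}.$$
Thus $b^2+\Lambda s^2\gtrsim\min\{K^{-4\alpha},\Lambda K/n^2\}$, and Theorem 3.1 completes the proof. ∎

### 6.8. Proof of Theorem 4.1

(a) For the mean of a distribution on $\{-1,1\}$, we have $\omega(t)\ge\min\{1,t\}$. By (2.2) and (6.2), this model satisfies
$$\mathcal V(n_1,I)\gtrsim\min\{d,\ d^2/(n_1I)\}\quad\text{for all }n_1\ge1,\ I>0.\tag{6.3}$$
Put $t=\min\{\ell,n\varepsilon\lambda/d\}$, and let $C_1\ge4$ be a large constant. If $t<C_1$, Theorem 3.1 and (6.3) prove the claim using product distributions. This covers $\lambda=1$.

Suppose now that $t\ge C_1$, and set $L=\lceil C_1n\varepsilon/t\rceil$. Since $t\le n\varepsilon$, we have $C_1\le L\le2C_1n\varepsilon/t\le d$. Let $M$ be private with risk at most $R$ on $\mathcal Q_\lambda$. As in Section 6.4, we may assume that it takes finitely many values in the cube.

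Let $Z$ consist of $L$ independent rows from a product distribution on $\{-1,1\}^d$ with mean $\mu$. Following [11], define $\tilde M(Z)$ by running $M$ on $n$ rows sampled with replacement from $Z$.

*Accuracy of $\tilde M$.* An $L\times d$ matrix with independent centered entries bounded by $2$, and $L\le d$, has squared operator norm at most $C_2d$ with probability at least $1-2e^{-d}$ [32, Theorem 4.4.5]. Apply this to $Z-\mathbb EZ$. On that event, the uniform distribution on the rows of $Z$ has covariance at most $(C_2d/L)I_d$, so it lies in $\mathcal Q_\lambda$ once $C_1\ge C_2$. Its mean has expected squared distance at most $d/L$ from $\mu$. Hence
$$\mathbb E\|\tilde M-\mu\|^2\le2R+2d/L+8de^{-d}\le2R+5d/L .$$

*Information in $\tilde M$.* Condition on the resampling indices, and suppose row $i$ is used $K_i$ times. Iterating Definition 1 shows that this row is protected with parameters $(K_i\varepsilon,\,K_ie^{K_i\varepsilon}\delta)$. We have $\sum_iK_i=n$ and
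$$\mathbb E\sum_iK_ie^{K_i\varepsilon}=ne^\varepsilon\Big(1+\frac{e^\varepsilon-1}L\Big)^{n-1}\le ne^{1+2n\varepsilon/L}\le en\,\delta^{-1/2}.$$
Each $\Delta_j$ is convex in the mechanism, as noted in Section 6.3. Lemma 2.3 therefore gives
$$\sum_j\Delta_j\le6n\varepsilon+4e\,nd\sqrt\delta\le17n\varepsilon .$$

By Lemma 2.4 and (6.3), there is a universal $c_0$, independent of $C_1$, such that
$$2R+\frac{5d}L\ge c_0\,\frac dL\min\Big\{L,\frac d{n\varepsilon}\Big\}.$$
Choose $C_1$ and the constant $C$ in the theorem to be at least $10/c_0$. The term $5d/L$ is then absorbed, and $R\gtrsim\min\{d,\ d^2t/(n\varepsilon)^2\}\gtrsim r_\lambda$.

(b) The Varshamov–Gilbert bound gives at least $e^{d/8}$ sign vectors at pairwise distance greater than $\sqrt d$. The closed balls of radius $\sqrt d/2$ around them are disjoint. On any fixed data set, one of these balls has output probability at most $e^{-d/8}$.

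The point mass at the center of that ball is a product distribution. If the risk is at most $d/8$, the ball has output probability at least $1/2$ when all $n$ rows equal its center. Iterating Definition 1 gives
$$\tfrac12\le e^{n\varepsilon}\big(e^{-d/8}+\delta/\varepsilon\big)\le2\exp\big(n\varepsilon-\min\{d/8,\ell/2\}\big),$$
which contradicts the hypothesis. ∎

### 6.9. Proof of Lemma 4.1

Let $\xi$ have density proportional to $e^{-V}$, where $V(\xi)=\sqrt d\sqrt{d+\|\xi\|^2}$. Then $\|\nabla V\|\le\sqrt d$ and $0\preceq\nabla^2V\preceq I_d$. Put $\tau^2=4pr^2/N$, and run Algorithm 1 with $f_T$ equal to the density of $\hat\theta_T+\tau\xi$. Privacy follows from Lemma 2.1.

Let $q$ be the density of $\vartheta+\tau\xi$, and put $\eta=(\hat\theta_T-\vartheta)/\tau$. Taylor's formula gives
$$\int q(f_T/q)^{\pm p}\le\mathbb E_\xi\exp\big(\pm p\langle\nabla V(\xi),\eta\rangle+p\|\eta\|^2/2\big).\tag{6.4}$$

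In case (a), note that $\nabla V(\xi)$ is spherically symmetric with norm at most $\sqrt d$. Hence $\mathbb E_\xi e^{\langle\nabla V(\xi),u\rangle}\le e^{\|u\|^2/2}$, and (6.4) is at most $e^{p^2r^2/\tau^2}\le e^{pN}$.

In case (b), put $a=r^2/(d\tau^2)$, so that $ap=N/(4d)\le1/4$. Let $Z\sim N(0,I_d)$ be independent of the data. For $\|u\|\le\sqrt d$,
$$\mathbb Ee^{p\langle u,\eta\rangle+p\|\eta\|^2/2}=\mathbb Ee^{\langle pu+\sqrt pZ,\eta\rangle}\le e^{ap^2d}\,\mathbb Ee^{ap\|Z\|^2}\le e^{ap^2d+2apd}\le e^{pN}.$$
Thus (2.3) holds in both cases.

Since $\sqrt d\|\xi\|\le V(\xi)\le d+\sqrt d\|\xi\|$, a change of scale gives $\mathbb Ee^{\sqrt d\|\xi\|/2}\le(2e)^d$. Therefore $\mathbb P(\|\xi\|>t\sqrt d)\le e^{2d-td/2}$. On the event in Lemma 2.2, using $N\le d$,
$$\mathbb P\big(w\ne\perp,\ \|w-\vartheta\|>t\tau\sqrt d\mid X\big)\le e^{d(7-t/4)}.$$
Integration gives a contribution of order $d\tau^2\asymp dr^2/(n\varepsilon^2)$ to the risk. The remaining outcomes contribute at most $3D^2e^{-N}$. ∎

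### 6.10. Proof of Theorem 4.2

The zero estimator has risk at most $d$. The Gaussian mechanism has risk $O(d/n+d^2\ell/(n\varepsilon)^2)$ [11, Theorem 3.2], and the first term is dominated because $d\ge n\varepsilon$. By Fact 2.1, it remains to obtain risk $O(d^2/n^2+d\lambda/n)$ when $\varepsilon=1$ and $n\le d$.

Let $\hat\theta_T$ be the mean of the rows in $T$, and let $\mu$ be the true mean. Then
$$m\max_T\|\hat\theta_T-\mu\|\le\sup_{\|u\|\le1}\sum_{i=1}^n|\langle x_i-\mu,u\rangle|\le n\sqrt\lambda+Z_0,$$
where $Z_0$ is the supremum of the absolute value of the centered sum. Symmetrization and contraction give $\mathbb EZ_0\le4\sqrt{nd}$.

The centered summands are bounded by $2\sqrt d$ and have variance at most $\lambda$. Talagrand's inequality [6, Chapter 12] therefore gives
$$Z_0\le C\big(\mathbb EZ_0+\sqrt{n\lambda t}+t\sqrt d\big)$$
with probability at least $1-e^{-t}$. Take $t=\sqrt n$. With probability at least $1-e^{-\sqrt n}$, all half-sample means lie within $r=C\sqrt{\lambda+d/n}$ of $\mu$.

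Apply Lemma 4.1(a) conditionally on this event. The risk is at most of order $(\lambda+d/n)d/n+de^{-\sqrt n}+de^{-cn}$, and the last two terms are $O(d/n^2)$. ∎

### 6.11. Proof of Theorem 4.3

Choose $J$ with $(1-\rho)^J\le1/8$, and group the records into $n'=\lfloor n/J\rfloor$ blocks of size $J$. We treat each block as a row. Privacy for blocks implies privacy for records.

For a unit vector $u$, call a block *good for $u$* if one of its covariate vectors satisfies $|x^\top u|\ge\rho$. This event has probability at least $7/8$. Each such event is a union of $2J$ halfspaces in $\mathbb R^{Jd}$, so the class of these events has VC dimension at most $C_\rho d$.

The VC inequality [6, 32] bounds all deviations of empirical frequencies by $C\sqrt{(C_\rho d+t)/n'}$ with probability at least $1-e^{-t}$. Since $n\ge Cd$, with probability at least $1-e^{-cn'}$ there are at least $3n'/4$ good blocks for every $u$.

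On this event, every set $T$ of $\lfloor n'/2\rfloor$ blocks contains at least $n'/8$ good blocks for every $u$. Its Gram matrix is therefore at least $(\rho^2n'/8)I_d$.

Let $\hat\theta_T$ be the minimum-norm least-squares estimate on $T$. Conditionally on a design in this event, $\hat\theta_T$ is Gaussian with mean $\beta$ and covariance at most $8\sigma^2I_d/(\rho^2n')$. Apply Lemma 4.1(b) conditionally, with $r^2=8\sigma^2d/(\rho^2n')$ and $\Theta$ the unit ball. The exceptional designs add at most $4e^{-cn'}$ to the risk. ∎
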